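# Scaling Laws For Image Reconstruction With Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks for image reconstruction are usually trained with fresh noise in every epoch, which requires knowing the noise distribution. Klug and Heckel observed that keeping the noise fixed costs accuracy, and inferred that unknown noise statistics call for more training data. We ask how much more is really needed when the noise is independent of the image. First, we show that swapping the noise among the $N$ training pairs reduces the error due to a model of complexity $M$ from $M/N$ to $(M/N)^2$, and that no estimator does better in general. Second, for image densities that are bounded above and below and barely continuous, we construct one estimator that matches the known-noise minimax risk for every noise distribution, up to an explicit term. For denoising, we determine the minimax rates. With any Hölder exponent, in any dimension, and with an arbitrary bounded noise density of bounded support, the excess risk is of order $1/N$ whether or not the noise is known. Unknown noise does change the rate if its tails are unbounded, or if the image density is rougher than a sharp logarithmic threshold.

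## 1 Introduction

Supervised image reconstruction learns a map from measurements to images from example pairs. If the noise distribution is known, each clean image can be corrupted anew in every epoch. If it is unknown, the training set contains one noise realization per image.

Klug and Heckel [KH23, Appx. D.1] compared the two situations for a U-Net denoiser. Fixing the noise lost about 0.3dB on small training sets and about 0.2dB at 10k images. They read this as an indication that unknown noise statistics raise the data requirement.

However, the experiment changes two things at once: the information available and the training loss. A pair $(x_i,y_i)$ reveals its noise $z_i=y_i-x_i$, and nothing forces us to keep this noise attached to this image.

In this work, we study the price of not knowing the noise when the pairs are used as well as possible. One might expect a high price, since a general noise density cannot be learned in total variation at any rate. We find that the price is often negligible, and we identify when it is not. Our contributions are:

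- **Swapping the noise squares the cost of model complexity.** We analyze training on all combinations $x_i+z_j$. For arbitrary image and noise distributions, a model of log-cardinality $M$ enters the estimation error only through $(M/N)^2$. With fixed noise it enters through $M/N$. Both orders are attained.

- **The known-noise scaling law is attainable without knowing the noise.** Under weak regularity of the image density, one estimator competes, for every noise distribution, with the minimax estimator designed for that distribution. The leading constant is one. The additional error is governed by the probability of recognizing which of $N$ stored noise realizations corrupted a new image.

- **Exact scaling laws for denoising.** Suppose the image density has modulus of continuity $\log^{-\gamma}(e/h)$ and the noise density is bounded with bounded support. For $\gamma\ne1/2$, the minimax excess risk is of order $1/N$ for known noise and $N^{-\min(1,2\gamma)}$ for unknown noise. For $\gamma>1/2$ we also find the exact rate for every monotone tail envelope.

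Thus a gap between fixed and re-sampled noise need not reflect missing information. It can be a property of the loss alone.

## 2 Related work

**The role of noise realizations in training.** The theory in [KH23] concerns a linear estimator trained with fixed noise, and [KAH23] studies noisy targets. Birrell [Bir25] quantifies the benefit of drawing several fresh noise samples per image from a known distribution. For known Gaussian noise, the smoothed empirical distribution and its score converge at parametric or nearly parametric rates [GGNP20, WWY24]. Our baseline for re-sampled noise is a variant of this principle.

**Recombining training examples.** Remixing is common in audio separation [Uhl17, Tzi22], and learned noise models are used in image denoising [Che18]. We claim neither technique as new. Teshima et al. [TSS20] analyze the recombination of independent components through U-statistics. The closest analysis to our Theorem 1 is that of Clémençon, Lugosi, and Vayatis [CLV08], whose use of the Hoeffding decomposition we follow. Their degenerate term contributes the VC dimension divided by $N$, which would show no gain over fixed noise. We obtain the squared ratio by localizing that term with an offset, in the spirit of [LRS15].

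**Estimating convolutions.** The density of a sum of independent variables can be estimated at a parametric rate by smoothing all pairwise sums [Fre94, GM07, CCN13]. In dimension $n$ and at bandwidth $h$, such linear estimators have a variance term $1/(N^2h^n)$. Balancing it against the bias gives the parametric rate when the convolution has about $n/2$ derivatives. Our parametric rate needs only a logarithmic modulus of continuity, in every dimension. Deconvolution with an auxiliary noise sample [Joh09] is a different problem, since no clean signals are observed there.

## 3 Scaling laws for fixed, re-sampled, and swapped noise

An image $x\sim P$ in $\mathcal X=[0,1]^n$ and an independent noise vector $z\sim Q$ produce a measurement $y=\Phi(x,z)$, where $\Phi$ is a known measurable map. We observe $N$ iid copies $(x_i,z_i)$, with empirical distributions $P_N$ and $Q_N$. For $y=Ax+z$, which covers denoising, compressive sensing, and super-resolution, this is the same as observing the pairs $(x_i,y_i)$.

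We write $x^{(k)}$ for the $k$-th pixel and use the normalized norm $|x|^2=\frac1n\sum_k(x^{(k)})^2$ and its inner product. Reconstruction maps $f$ take values in $\mathcal X$. The risk $R_{P,Q}(f)=\mathbb E|f(y)-x|^2$ is minimized by $f^*(y)=\mathbb E[x\mid y]$, and the distance to the error floor is

$$\mathcal E_{P,Q}(f)=R_{P,Q}(f)-R_{P,Q}(f^*)=\mathbb E|f(y)-f^*(y)|^2 .$$

We drop the subscripts for the true distributions. The letters $c,C$ denote positive numerical constants unless stated otherwise. As is customary, suprema and near-minimizers are taken to be measurable.

**Recognition probabilities.** Corrupt a fresh image with one of $z_1,\dots,z_N$, chosen uniformly. Let $\pi_N^z(P,Q)$ be the best probability of guessing which one was used, given the measurement and the list. If $\mu_i$ is the law of $\Phi(x,z_i)$ for $x\sim P$, then

$$\pi_N^z=\frac1N\,\mathbb E\int\max_{i\le N}\frac{d\mu_i}{d\lambda}\,d\lambda\ \in[1/N,1], \tag{1}$$

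for any measure $\lambda$ dominating $\mu_1,\dots,\mu_N$. Define $\pi_N^x$ in the same way with the roles of image and noise exchanged. For example, if $y=x+z$ and $P$ has density at most $L$, then $\pi^z_N\le L(1+2\sigma)^n/N$ for every $Q$ supported in $[-\sigma,\sigma]^n$.

**Three training losses.** Let $\mathcal F$ be a class of at most $e^M$ maps, where $M\ge1$, and let $\mathcal E_{\mathcal F}=\min_{f\in\mathcal F}\mathcal E(f)$. The estimators $\hat f_{\rm fix}$, $\hat f_{\rm res}$, and $\hat f_{\rm swap}$ minimize over $\mathcal F$, respectively,

$$\sum_i|f(y_i)-x_i|^2,\qquad \sum_i\mathbb E_{z\sim Q}|f(\Phi(x_i,z))-x_i|^2,\qquad \sum_{i,j}|f(\Phi(x_i,z_j))-x_i|^2 .$$

Only the second loss needs $Q$. Stochastic gradients for the third are obtained by randomly permuting the noise realizations in each epoch. The classical guarantee for the first is $\mathbb E\,\mathcal E(\hat f_{\rm fix})\le2\mathcal E_{\mathcal F}+CM/N$, by Bernstein's inequality and a union bound. The following result is proven in Appx. A.

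**Theorem 1.** *For all $P$, $Q$, $\Phi$, and $\mathcal F$,*

$$\mathbb E\,\mathcal E(\hat f_{\rm res})\le2\mathcal E_{\mathcal F}+C\pi_N^x,\qquad
\mathbb E\,\mathcal E(\hat f_{\rm swap})\le2\mathcal E_{\mathcal F}+C\Big(\pi_N^x+\pi_N^z+\frac{M^2}{N^2}\Big).$$

*The first bound also holds for infinite $\mathcal F$.*

For a network with real weights, $M$ can be taken as the log-covering number at scale $1/N$ in the supremum norm. Indeed, passing to a cover changes all average losses by $O(1/N)$.

The next result, proven in Appx. C, shows that the comparison is not an artifact of upper bounds.

**Proposition 1.** *Let $y=x+z$, $n=1$, and $2\le M\le N$. There are examples of each of the following kinds with $|\mathcal F|\le e^M$, $f^*\in\mathcal F$, and $\pi_N^x,\pi_N^z\le5/N$.*

*(a) A class $\mathcal F$ and a pair $(P,Q)$ for which $\mathbb E\,\mathcal E(\hat f_{\rm fix})\ge cM/N$.*

*(b) A class $\mathcal F$ and a family of pairs $(P,Q)$ on which every estimator based on the training set has worst-case expected excess risk at least $cM^2/N^2$.*

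**Discussion.** When the recognition probabilities are of order $1/N$, fixed, swapped, and re-sampled noise give estimation errors $M/N$, $1/N+(M/N)^2$, and $1/N$. If $\mathcal E_{\mathcal F}$ decays as $M^{-s}$ and the model is scaled with the data, swapping improves the guaranteed exponent from $s/(1+s)$ to $\min\{1,2s/(2+s)\}$. For small $s$ this is almost a doubling.

**The subspace model.** In the model of [KH23], $x=Uc$ with orthonormal $U\in\mathbb R^{n\times d}$ and $c\sim\mathcal N(0,I)$, the noise is $\mathcal N(0,\sigma^2I)$, and $R(W)=\frac1d\mathbb E\|Wy-x\|_2^2$. Here $\pi_N^z=1$, but the effect of swapping can be computed directly.

Let $d<N\le n-d-2$ and $Z=[z_1,\dots,z_N]$. The differences $x_i-x_{i'}$ almost surely span the subspace, so the swapped loss vanishes exactly when $WU=U$ and $WZ=0$. Gradient descent from zero with a small stepsize converges to the minimum-norm solution

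$$W=UU^T-UU^TZ(U_\perp^TZ)^\dagger U_\perp^T,$$

where the columns of $U_\perp$ complete $U$ to an orthonormal basis. Its risk is $\sigma^2\|W\|_F^2/d$. Independence of $U^TZ$ and $U_\perp^TZ$ and the mean of the inverse Wishart distribution give

$$\mathbb E R(W)=\sigma^2\Big(1+\frac N{n-d-N-1}\Big).$$

For $n\gg d$, already $d+1$ examples give a risk close to $\sigma^2$, while the floor is $\sigma^2/(1+\sigma^2)$. The fixed-noise guarantee in [KH23, Thm. 2] starts at $N\ge(d+n\sigma^2)\log n$.

## 4 Matching the scaling law for known noise

Proposition 1(b) uses image densities that oscillate extremely fast. We now show that very little regularity removes the term $(M/N)^2$, with no assumption on the noise.

**Image model.** Fix any reference distribution $P_0$ on $\mathcal X$, a constant $L\ge2$, and $\gamma\in(0,1]\setminus\{1/2\}$. Let $\mathcal P_\gamma$ consist of the distributions $P=uP_0$ such that, on $\mathcal X$,

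$$1/L\le u\le L,\qquad |u(x)-u(x')|\le L\,\omega(\|x-x'\|_\infty),\qquad \omega(h)=\log^{-\gamma}(e/h).$$

Every Hölder condition implies this continuity condition with $\gamma=1$ and a suitable $L$. Let $\mathcal P$ be an arbitrary subset of $\mathcal P_\gamma$. The scaling law for known noise is

$$\rho_N(Q)=\inf_{\mathcal A}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_{P,Q}\big(\mathcal A(x_1,\dots,x_N)\big),$$

where the learning rule $\mathcal A$ may be tailored to $Q$. Giving this rule the $z_i$ as well would not help, since averaging its output over them cannot increase the convex risk.

**The plug-in estimator.** We treat $Q_N$ as if it were the true noise distribution. Choose a rule whose worst-case root risk under $Q_N$ is within $1/N$ of $\sqrt{\rho_N(Q_N)}$, apply it to $x_1,\dots,x_N$, and call the result $\hat f$. To analyze it, we use the pseudometric

$$\Delta(Q,Q')=\sup_{P\in\mathcal P}\ \sup_f\Big|\sqrt{\mathcal E_{P,Q}(f)}-\sqrt{\mathcal E_{P,Q'}(f)}\Big|,$$

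where $f$ ranges over *all* measurable reconstruction maps.

**Theorem 2.** *Let $\varepsilon_N(Q)=L^3\big(n\,\pi_N^z(P_0,Q)\big)^{\min(1,2\gamma)}$. For every $\Phi$ and every noise distribution $Q$,*

$$\mathbb E\,\Delta(Q_N,Q)^2\le C_\gamma\,\varepsilon_N(Q), \tag{2}$$

*and the plug-in estimator obeys*

$$\sup_{P\in\mathcal P}\sqrt{\mathbb E\,\mathcal E_{P,Q}(\hat f)}\ \le\ \sqrt{\rho_N(Q)}+C_\gamma\sqrt{\varepsilon_N(Q)} . \tag{3}$$

*Here $C_\gamma$ depends only on $\gamma$. If $P_0$ is supported on at most $2^B$ images, $B\ge1$, both statements hold without the continuity condition, with a numerical constant and $\varepsilon_N(Q)=L^3B\,\pi_N^z(P_0,Q)$.*

The proof is in Appx. B. Consider denoising with uniform $P_0$, $\gamma>1/2$, and any bounded noise, which may be correlated across pixels, singular, or discrete. Then $\varepsilon_N=O(1/N)$. Hence, whenever $N\rho_N(Q)\to\infty$, the plug-in estimator has worst-case risk $(1+o(1))\rho_N(Q)$. Not knowing the noise then costs nothing, even in the leading constant.

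**An estimator based on a learned noise model.** A second route is closer to practice: fit a noise model, then train by re-sampling from it. The model should be close to $Q_N$, yet spread out enough that training images cannot be recognized. Let $\bar\pi(Q')=\sup_{P\in\mathcal P}\pi_N^x(P,Q')$, and let $\tilde Q$ minimize $\Delta(Q',Q_N)^2+\bar\pi(Q')$ over $Q'$, up to an error of $1/N$.

**Corollary 1.** *Let $\mathcal F$ be any class, of any size, and let $\tilde f$ minimize over $\mathcal F$ the loss with noise re-sampled from $\tilde Q$. For all $P\in\mathcal P$ and all $Q$,*

$$\mathbb E\,\mathcal E(\tilde f)\le2\mathcal E_{\mathcal F}+C_\gamma\big(\bar\pi(Q)+\varepsilon_N(Q)\big).$$

**Discussion.** For a single $P$, bound (2) is a variance calculation. The difficulty is uniformity over $\mathcal P_\gamma$, which is far too large for a union bound. However, the distribution of the measurement is linear in $u$. Uniformity over a $D$-dimensional space of densities is therefore an operator norm bound, and it costs $\log D$ rather than $D$. The same mechanism underlies the matrix proof of the Alon–Roichman theorem on random Cayley graphs [LR04]. We need no group structure, because a data-dependent weighting normalizes both matrix variances for every $\Phi$ and $Q$.

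## 5 Exact scaling laws for denoising

Let $y=x+z$, let $P_0$ be uniform, and let $\mathcal P=\mathcal P_\gamma$. Fix a bounded nonincreasing envelope $\psi\ge0$ with $\psi(1)\ge1$ and $\int_{\mathbb R^n}\psi(\|z\|_\infty)\,dz<\infty$. Let $\mathcal Q$ contain all noise densities $q(z)\le\psi(\|z\|_\infty)$, with no smoothness required. Define

$$\rho_N^{\rm known}=\sup_{Q\in\mathcal Q}\rho_N(Q),\qquad \rho_N^{\rm unknown}=\inf_{\hat f}\sup_{P\in\mathcal P,\,Q\in\mathcal Q}\mathbb E\,\mathcal E_{P,Q}(\hat f),$$

where $\hat f$ ranges over all estimators based on the $N$ training pairs.

**Theorem 3.** *Up to constants depending on $n,L,\gamma,\psi$, we have $\rho_N^{\rm known}\asymp1/N$. Moreover:*

*(a) If $\gamma>1/2$, then*
$$\rho_N^{\rm unknown}\asymp\nu_N:=\int_{\mathbb R^n}\min\{\psi(\|z\|_\infty),1/N\}\,dz .$$

*(b) If $\gamma<1/2$ and $\psi$ has bounded support, then $\rho_N^{\rm unknown}\asymp N^{-2\gamma}$.*

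*The known-noise rate and the rate in (a) also hold with $\omega(h)=h^\beta$, for every $\beta\in(0,1]$, with constants depending on $\beta$.*

The proof is in Appx. C. The table lists the main cases.

| Image regularity | Noise envelope | Known noise | Unknown noise |
|---|---|---|---|
| Hölder, or $\gamma>1/2$ | bounded support | $1/N$ | $1/N$ |
| Hölder, or $\gamma>1/2$ | Gaussian | $1/N$ | $(\log N)^{n/2}/N$ |
| Hölder, or $\gamma>1/2$ | $\psi(t)\asymp(1+t)^{-n-s}$ | $1/N$ | $N^{-s/(n+s)}$ |
| $\gamma<1/2$ | bounded support | $1/N$ | $N^{-2\gamma}$ |

**Discussion.** Unknown noise has two distinct costs. The first, $\nu_N$, comes from noise values too rare to appear in the training set. The second arises when the image and noise densities oscillate at nearly the same frequency, and there are too many candidate frequencies to find it from $N$ examples. Hiding the frequency requires exponentially many candidates, which explains why the threshold is logarithmic.

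## 6 Conclusion

For regular image densities and bounded noise, unknown noise statistics add at most a parametric term to the scaling law, although the noise distribution itself may be impossible to learn. Without regularity, swapping the noise among training pairs gives the optimal dependence on model complexity.

**Limitations.** The variable $z$ must be independent of the image and recoverable from a training pair, which excludes Poisson noise. Recognition probabilities typically carry constants exponential in $n$, so the bounds are informative for small patches rather than whole images. Theorem 2 requires densities comparable to a reference, and we do not claim that its estimator or $\tilde Q$ can be computed efficiently. We ran no experiments, and our results do not say how much of the gap measured in [KH23] swapping recovers.

**Future research.** It would be interesting to remove the lower bound $u\ge1/L$, to settle the boundary case $\gamma=1/2$, and to add a swapped-noise curve to the experiment of [KH23].

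## References

[Bir25] J. Birrell. Concentration inequalities for stochastic optimization of unbounded objective functions with application to denoising score matching. arXiv:2502.08628, 2025.

[Buc05] A. Buchholz. Optimal constants in Khintchine type inequalities for fermions, Rademachers and q-Gaussian operators. *Bull. Polish Acad. Sci. Math.*, 2005.

[CCN13] C. Chesneau, F. Comte, F. Navarro. Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.*, 2013.

[Che18] J. Chen, J. Chen, H. Chao, M. Yang. Image blind denoising with generative adversarial network based noise modeling. *CVPR*, 2018.

[CLV08] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.

[Fre94] E. Frees. Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 1994.

[GGNP20] Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.

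[GM07] E. Giné, D. Mason. On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 2007.

[Joh09] J. Johannes. Deconvolution with unknown error distribution. *Ann. Statist.*, 2009.

[KAH23] T. Klug, D. Atik, R. Heckel. Analyzing the sample complexity of self-supervised image reconstruction methods. arXiv:2305.19079, 2023.

[KH23] T. Klug, R. Heckel. Scaling laws for deep learning based image reconstruction. *ICLR*, 2023. arXiv:2209.13435.

[LR04] Z. Landau, A. Russell. Random Cayley graphs are expanders: a simple proof of the Alon–Roichman theorem. *Electron. J. Combin.*, 2004.

[LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[TSS20] T. Teshima, I. Sato, M. Sugiyama. Few-shot domain adaptation by causal mechanism transfer. *ICML*, 2020.

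[Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Tzi22] E. Tzinis et al. RemixIT: continual self-training of speech enhancement models via bootstrapped remixing. arXiv:2202.08862, 2022.

[Uhl17] S. Uhlich et al. Improving music source separation based on deep neural networks through data augmentation and network blending. *ICASSP*, 2017.

[WWY24] A. Wibisono, Y. Wu, K. Y. Yang. Optimal score estimation via empirical Bayes smoothing. *COLT*, 2024.

## A Proof of Theorem 1: Risk bounds for re-sampled and swapped noise

For a finite measure $\lambda$ and a signed measure $\alpha\ll\lambda$, let

$$\|\alpha\|_\lambda^2=\int\Big(\frac{d\alpha}{d\lambda}\Big)^2d\lambda=\sup_{h\text{ bounded}}\Big\{2\int h\,d\alpha-\int h^2d\lambda\Big\}. \tag{4}$$

For a bounded function $w$ on $\mathcal X$, let $(wP)\star Q$ be the image of the signed measure $(wP)\otimes Q$ under $\Phi$. Given two pairs $(P,Q)$ and $(P',Q')$, set $\lambda=P\star Q+P'\star Q'$ and define their discrepancy $\delta$ by

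$$\delta^2=\|P\star Q-P'\star Q'\|_\lambda^2+\frac1n\sum_{k=1}^n\big\|(x^{(k)}P)\star Q-(x^{(k)}P')\star Q'\big\|_\lambda^2 . \tag{5}$$

Let $\delta_x$ be the discrepancy between $(P_N,Q)$ and $(P,Q)$, and $\delta_z$ that between $(P,Q_N)$ and $(P,Q)$. We use two lemmas, proven in Appx. D.

**Lemma 1.** *Every reconstruction map satisfies $\big|\sqrt{\mathcal E_{P,Q}(f)}-\sqrt{\mathcal E_{P',Q'}(f)}\big|\le3\delta$.*

**Lemma 2.** *$\mathbb E\delta_x^2\le8\pi_N^x$ and $\mathbb E\delta_z^2\le8\pi_N^z$.*

**Re-sampled noise.** The estimator $\hat f_{\rm res}$ minimizes $\mathcal E_{P_N,Q}$ over $\mathcal F$. Applying Lemma 1 twice gives

$$\sqrt{\mathcal E(\hat f_{\rm res})}\le\sqrt{\mathcal E_{\mathcal F}}+6\delta_x. \tag{6}$$

Squaring and using Lemma 2 proves the first bound.

**Swapped noise.** We write $\Gamma g$ for the integral of $g$ against a measure $\Gamma$. For $f\in\mathcal F$ let $h=f-f^*$, and define the functions of $(x,z)$

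$$s_f=|h(y)|^2,\qquad t_f=\langle h(y),f^*(y)-x\rangle .$$

The excess loss is $\ell_f=s_f+2t_f$. It satisfies $(P\otimes Q)\ell_f=(P\otimes Q)s_f=\mathcal E(f)$, and $\hat f_{\rm swap}$ minimizes $(P_N\otimes Q_N)\ell_f$. Both $g=s_f$ and $g=t_f$ satisfy $g^2\le s_f$. Let

$$\Gamma_x=(P_N-P)\otimes Q,\qquad\Gamma_z=P\otimes(Q_N-Q),\qquad\Gamma_0=(P_N-P)\otimes(Q_N-Q).$$

Set $S_f=\big((P_N+P)\otimes(Q_N+Q)\big)s_f$ and $\eta=1/216$.

For $\lambda=P_N\star Q+P\star Q$ we have $\int|h|^2d\lambda\le S_f$. The functions $|h|^2$ and $|\langle h,f^*\rangle|$ are at most $|h|$. We apply Cauchy–Schwarz, using the first term of (5) for $|h|^2$ and $\langle h,f^*\rangle$, and the second term for $\langle h,x\rangle$. For $g\in\{s_f,t_f\}$ this gives

$$|\Gamma_xg|\le\sqrt2\,\delta_x\sqrt{S_f}\le\eta S_f+\delta_x^2/(2\eta).$$

The same holds for $\Gamma_z$ with $\delta_z$. In Section A.1 we show that

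$$V_0:=\max_{f\in\mathcal F}\max_{g\in\{s_f,t_f\}}\big(|\Gamma_0g|-\eta S_f\big)_+\quad\text{satisfies}\quad\mathbb EV_0\le CM^2/N^2. \tag{7}$$

With $V=V_0+(\delta_x^2+\delta_z^2)/(2\eta)$, all three measures thus obey $|\Gamma g|\le\eta S_f+V$, simultaneously for all $f\in\mathcal F$.

Since $S_f=4\mathcal E(f)+(2\Gamma_x+2\Gamma_z+\Gamma_0)s_f$, we get $S_f\le4\mathcal E(f)+5\eta S_f+5V$, and hence $S_f\le8\mathcal E(f)+10V$. Since $P_N\otimes Q_N-P\otimes Q=\Gamma_x+\Gamma_z+\Gamma_0$,

$$\big|(P_N\otimes Q_N)\ell_f-\mathcal E(f)\big|\le9(\eta S_f+V)\le\tfrac13\mathcal E(f)+10V .$$

Comparing $\hat f_{\rm swap}$ with the best element of $\mathcal F$ yields $\mathcal E(\hat f_{\rm swap})\le2\mathcal E_{\mathcal F}+30V$. Lemma 2 and (7) complete the proof. ∎

### A.1 Proof of equation (7)

Draw independent copies $x_i',z_j'$, with empirical distributions $P_N',Q_N'$. Define

$$S_f'=\big((P_N+P_N')\otimes(Q_N+Q_N')\big)s_f,\qquad a_{ij}=g(x_i,z_j)-g(x_i',z_j)-g(x_i,z_j')+g(x_i',z_j').$$

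Averaging over the copies turns $S_f'$ into $S_f$ and $N^{-2}\sum a_{ij}$ into $\Gamma_0g$. Exchanging $x_i$ with $x_i'$, or $z_j$ with $z_j'$, preserves the joint law and $S'_f$, and flips the sign of a row or column of $(a_{ij})$. Jensen's inequality therefore gives, with independent uniform signs $\epsilon_i,\epsilon_j'$,

$$\mathbb EV_0\le\mathbb E\max_{f,g}\Big(N^{-2}\Big|\sum_{i,j}\epsilon_i\epsilon_j'a_{ij}\Big|-\eta S_f'\Big)_+ .$$

Condition on all samples. Let $\chi_{f,g}=\sum\epsilon_i\epsilon_j'a_{ij}/(\sum a_{ij}^2)^{1/2}$, with $0/0=0$. From $g^2\le s_f$ we get $\sum a_{ij}^2\le4N^2S_f'$. The expression in parentheses is thus at most

$$2|\chi_{f,g}|\sqrt{S_f'}/N-\eta S_f'\le\chi_{f,g}^2/(\eta N^2).$$

Bonami's inequality [OD14, Thm. 9.21] states that a polynomial $\chi$ of degree two in independent signs obeys $\|\chi\|_{L^r}\le(r-1)\|\chi\|_{L^2}$ for $r\ge2$. There are at most $e^{M+1}$ pairs $(f,g)$. Taking $r=2(M+1)$ gives

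$$\mathbb E\max_{f,g}\chi_{f,g}^2\le(e^{M+1}r^r)^{2/r}=4e(M+1)^2,$$

which proves (7). ∎

## B Proof of Theorem 2: Matching the known-noise risk

Write $\pi=\pi_N^z(P_0,Q)$ and $\lambda_0=P_0\star Q_N+P_0\star Q$. Define the random seminorm

$$H(w)=\|(wP_0)\star Q_N-(wP_0)\star Q\|_{\lambda_0}.$$

The measure inside the norm is at most $\|w\|_\infty\lambda_0$ in absolute value, so $H(w)\le\sqrt2\|w\|_\infty$. The key estimate is the following, proven in Appx. D.3.

**Lemma 3.** *If $\mathcal W$ is a linear space of bounded functions of dimension at most $D$, then*
$$\mathbb E\sup_{w\in\mathcal W,\ \|w\|_\infty\le1}H(w)^2\le6e\lceil\log 2D\rceil\,\pi .$$

**Proof of equation (2).** Let $H^*$ be the supremum of $H(w)$ over all $w=u$ and $w=x^{(k)}u$ with $uP_0\in\mathcal P$. For $P\in\mathcal P$ we have $P\star Q_N+P\star Q\ge\lambda_0/L$. Hence (4) and (5) give $\delta_z^2\le2L(H^*)^2$, and by Lemma 1,

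$$\Delta(Q_N,Q)^2\le18L(H^*)^2. \tag{8}$$

If $P_0$ is supported on at most $2^B$ points, Lemma 3 with $D=2^B$ finishes the proof.

Otherwise, note that $h\le\omega(h)$ on $(0,1]$. Each $w$ above is therefore bounded by $L$ and has modulus of continuity $2L\omega$. For $j\ge0$, partition $\mathcal X$ into dyadic cubes of side $2^{-2^j}$. Let $w_j$ be the function that equals, on each cube, the value of $w$ at its center. Then

$$\|w-w_j\|_\infty\le2L(2^j\log2)^{-\gamma}\le3L2^{-j\gamma}.$$

With $w_{-1}=0$, the increment $w_j-w_{j-1}$ is bounded by $9L2^{-j\gamma}$ and lies in a fixed space of dimension $2^{n2^j}$. We apply Lemma 3 to the increments and the bound $H\le\sqrt2\|\cdot\|_\infty$ to the remainder $w-w_J$. Minkowski's inequality gives, for every $J\ge0$,

$$\sqrt{\mathbb E(H^*)^2}\le CL\Big(\sqrt{n\pi}\sum_{j=0}^J2^{j(1/2-\gamma)}+2^{-J\gamma}\Big).$$

We may assume $n\pi<1$, since $\Delta\le1$. If $\gamma>1/2$, letting $J\to\infty$ bounds the right side by $C_\gamma L\sqrt{n\pi}$. If $\gamma<1/2$, choosing $2^J\le1/(n\pi)<2^{J+1}$ bounds it by $C_\gamma L(n\pi)^\gamma$. Together with (8), this proves (2).

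**Proof of equation (3).** For a rule $\mathcal A$ let

$$r(\mathcal A,Q')=\sup_{P\in\mathcal P}\big(\mathbb E\,\mathcal E_{P,Q'}(\mathcal A(x_1,\dots,x_N))\big)^{1/2},$$

where the expectation is over the images only. By Minkowski's inequality, $|r(\mathcal A,Q)-r(\mathcal A,Q_N)|\le\Delta(Q_N,Q)$ for every $\mathcal A$. The rule $\hat{\mathcal A}$ selected for $Q_N$ thus satisfies

$$r(\hat{\mathcal A},Q)\le\sqrt{\rho_N(Q)}+2\Delta(Q_N,Q)+1/N .$$

This rule is determined by the $z_i$, which are independent of the images. Hence $\mathbb E[\mathcal E_{P,Q}(\hat f)\mid z_1,\dots,z_N]\le r(\hat{\mathcal A},Q)^2$. Now (3) follows from (2), Minkowski's inequality, and $\varepsilon_N\ge1/N$. ∎

**Proof of Corollary 1.** Let $T=\Delta(Q,Q_N)^2+\bar\pi(Q)+1/N$. By the choice of $\tilde Q$, we have $\bar\pi(\tilde Q)\le T$ and $\Delta(\tilde Q,Q)\le2\sqrt T$. Apply (6) with noise distribution $\tilde Q$, and transfer both sides to $Q$. This gives

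$$\sqrt{\mathcal E(\tilde f)}\le\sqrt{\mathcal E_{\mathcal F}}+4\sqrt T+6\tilde\delta_x,$$

where $\tilde\delta_x$ is the discrepancy between $(P_N,\tilde Q)$ and $(P,\tilde Q)$. Conditionally on the $z_i$, Lemma 2 bounds the mean of $\tilde\delta_x^2$ by $8T$. Squaring and using (2) proves the claim. ∎

## C Proofs of Theorem 3 and Proposition 1: Matching rates

Constants in Section C.1 may depend on $n,L,\gamma,\psi$. For $n=1$, amplitudes $a,b\in(0,1/2]$, and $k=1,\dots,K$, consider the densities

$$p_k(x)=1+a\sin(2\pi(k+1)x)\ \text{ on }[0,1],\qquad q_k(z)=\tfrac12\big(1+b\cos(2\pi kz)\big)\ \text{ on }[-1,1].$$

For $n>1$, append independent coordinates, uniform on $[0,1]$ for the image and on $[-1,1]$ for the noise. In Section C.3 we show that if $K\ge4$ and $N(a^2+b^2)\le\frac12\log K$, then every estimator obeys

$$\max_k\mathbb E\,\mathcal E_{p_k,q_k}(\hat f)\ge c\,n^{-1}2^{-n}a^2b^2 . \tag{9}$$

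### C.1 Proof of Theorem 3

Let $\phi=\min(\psi,1/N)$. It is nonincreasing and equals $1/N$ on $[0,1]$. Splitting space into the shells $4r\le\|y\|_\infty<4r+4$ shows that each of the following three quantities is comparable to $\sum_{r\ge0}(r+1)^{n-1}\phi(4r)$:

$$\nu_N\ \asymp\ \int\phi\big((\|y\|_\infty-1)_+\big)\,dy\ \asymp\ \frac1N+\sum_{j\in\mathbb Z^n\setminus\{0\}}\phi(4\|j\|_\infty+1). \tag{10}$$

**Upper bounds.** Formula (1) gives, for all $P$ and all $Q\in\mathcal Q$,

$$\pi_N^x\le\frac1N\int\psi\big((\|y\|_\infty-1)_+\big)dy\le\frac CN .$$

The first bound of Theorem 1, with $\mathcal F$ the class of all maps, yields $\rho_N^{\rm known}\le C/N$. Moreover,

$$\pi_N^z(P_0,Q)=\frac1N\,\mathbb E\operatorname{vol}\bigcup_{i\le N}(z_i+\mathcal X)\le\int\min\{1/N,\,Q(y-\mathcal X)\}\,dy\le C\nu_N$$

by (10). Theorem 2 now gives the upper bound in (a). It also gives the upper bound in (b), where $\nu_N\le C/N$.

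**Lower bound for known noise.** Let $Q$ be uniform on $[-1,1]^n$. Take the image densities $1\pm a\sin(2\pi x^{(1)})$ with $a=1/(4\sqrt N)$, which lie in $\mathcal P$. On $[0,1]^n$, the measurement has density $2^{-n}$ and the posterior of $x$ equals its prior. The first coordinates of the two optimal denoisers therefore differ by $a/\pi$ there. The Kullback–Leibler divergence between the two laws of the training set is at most $8Na^2/3=1/6$. Le Cam's two-point bound [Tsy09, Ch. 2] gives $\rho_N^{\rm unknown}\ge\rho_N^{\rm known}\ge c/N$.

**Lower bound in (a).** Let $P$ be uniform. For $j\in\mathbb Z^n\setminus\{0\}$ set $m_j=c_0\phi(4\|j\|_\infty+1)$. Here $c_0\le4^{-n}$ depends only on $n$ and $\psi$ and is small enough that $\sum m_j\le1$.

Draw independent uniform bits $\theta_j$. Let $Q_\theta$ spread mass $m_j$ uniformly on $4j+\frac{\theta_j}2e_1+[0,\frac14]^n$, and spread the remaining mass uniformly on $[-1,1]^n$. Then $Q_\theta\in\mathcal Q$.

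Consider a measurement $y\in4j+[\frac34,1]^n$. It can only come from the $j$-th noise cube, and every $z$ in that cube has $y-z\in\mathcal X$. So the density of $y$ is $m_j$ there, and

$$f^*(y)=y-4j-\tfrac18\mathbf 1-\tfrac{\theta_j}2e_1 .$$

With probability at least $1-Nm_j\ge3/4$, no $z_i$ falls into the $j$-th cube. In that case $\theta_j$ is still uniform given the data, and any estimate of the first coordinate of $f^*(y)$ has mean squared error at least $1/16$. The excess risk, averaged over $\theta$, is thus at least $\frac3{64n}4^{-n}\sum_jm_j$. Together with the bound $c/N$ and (10), this gives $\rho_N^{\rm unknown}\ge c\nu_N$.

The image densities used so far also satisfy the continuity condition with $\omega(h)=h^\beta$. That class is contained in $\mathcal P_1$ for a larger $L$, so the statement about Hölder classes follows.

**Lower bound in (b).** Take $K=\lceil e^{2N}\rceil$, $h_0=1/(\pi(K+1))$, $a=\omega(h_0)/2$, and $b=1/2$. The conditions of (9) hold, $q_k\in\mathcal Q$, and $1/2\le p_k\le3/2$. For points at distance $h$,

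$$|p_k(x)-p_k(x')|\le2a\min(1,h/h_0)\le\omega(h),$$

because $\omega(h)$ is nondecreasing and $\omega(h)/h$ is nonincreasing on $(0,1]$. Hence $p_k\in\mathcal P_\gamma$. Since $a\asymp N^{-\gamma}$, equation (9) gives $\rho_N^{\rm unknown}\ge cN^{-2\gamma}$. ∎

### C.2 Proof of Proposition 1

In both parts, all densities are at most $3/2$ and $y\in[-1,2]$. By (1), both recognition probabilities are at most $5/N$.

**(a)** Let $P$ and $Q$ be uniform on $[0,1]$ and $[-1,1]$. Split $[0,1]$ into $m=\lfloor M\rfloor$ equal intervals $I_j$, put $\tau=\sqrt{m/(24N)}$, and let

$$\mathcal F=\Big\{f^*+\tau\sum_j\theta_j1_{I_j}:\theta\in\{0,1\}^m\Big\}.$$

Given $y\in[0,1]$, the residual $x-f^*(y)$ is uniform on $[-\frac12,\frac12]$. The estimator $\hat f_{\rm fix}$ selects $\theta_j=1$ whenever the mean residual of the examples with $y_i\in I_j$ exceeds $\tau/2$.

The number $N_j$ of those examples is binomial with mean $N/(2m)\ge1/2$. So $1\le N_j\le2N/m$ with probability at least $1-e^{-1/2}-1/4>1/8$. Given such an $N_j$, the mean residual is symmetric, with variance at least $\tau^2$ and kurtosis at most $3$. By the Paley–Zygmund inequality, it exceeds $\tau/2$ with probability at least $3/32$. Each selected interval adds $\tau^2/(2m)$ to the excess risk, which proves (a).

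**(b)** Apply (9) with $K=\lfloor e^M\rfloor$ and $a^2=b^2=\log K/(4N)$, and let $\mathcal F$ consist of the $K$ optimal denoisers. ∎

### C.3 Proof of equation (9)

Consider the first coordinate and $y\in[0,1]$. Then $y-x\in[-1,1]$ for all $x\in[0,1]$. By orthogonality of distinct frequencies, the density of $y$ equals $1/2$. Therefore

$$f_k^*(y)=\int_0^1x\,p_k(x)\big(1+b\cos 2\pi k(y-x)\big)dx=c_k+c_k'\sin(2\pi ky)-\frac{ab}{4\pi}\Big(1+\frac1{2k+1}\Big)\cos(2\pi ky)$$

for constants $c_k,c_k'$. Here we used $\int_0^1x\cos(2\pi jx)dx=0$ and $\int_0^1x\sin(2\pi jx)dx=-1/(2\pi j)$ for integers $j\ge1$. Distinct $f_k^*$ are thus at distance at least $ab/(4\pi)$ in $L^2[0,1]$.

Bounding Kullback–Leibler divergence by $\chi^2$-divergence, the law of the training set is within $N(a^2+b^2)/2\le\frac14\log K$ of its law for $a=b=0$. By Fano's inequality [Tsy09, Ch. 2], any guess of a uniformly drawn $k$ fails with probability at least $1-\frac14-\frac{\log2}{\log K}\ge\frac14$.

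Apply this to the guess whose $f_k^*$ is nearest to the first coordinate of $\hat f$ in $L^2([0,1]^n)$. When the guess fails, the distance to the true $f_k^*$ is at least $ab/(8\pi)$. The measurement has density $2^{-n}$ on $[0,1]^n$, and one coordinate has weight $1/n$ in the risk. This proves (9). ∎

## D Auxiliary proofs

### D.1 Proof of Lemma 1: Comparing excess risks

Let $p,p'$ be the densities of $P\star Q$ and $P'\star Q'$ with respect to $\lambda$, so that $p+p'=1$. Let $g,g'$ be the two optimal maps, and set $\zeta=pg-p'g'$. Then

$$\delta^2=\int\big((p-p')^2+|\zeta|^2\big)d\lambda .$$

The two root excess risks are the $L^2(\lambda)$ norms of $\sqrt p\,(f-g)$ and $\sqrt{p'}(f-g')$. At a point where $p\ge1/2$, write the difference of these functions as

$$(\sqrt p-\sqrt{p'})(f-g')-\sqrt p\,(g-g').$$

We have $|\sqrt p-\sqrt{p'}|\le|p-p'|$ and $p(g-g')=\zeta-(p-p')g'$. Since $|f-g'|\le1$ and $|g'|\le1$, the difference has norm at most

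$$(1+\sqrt2)|p-p'|+\sqrt2|\zeta|\le3\sqrt{(p-p')^2+|\zeta|^2}.$$

Where $p'>1/2$, exchange the roles of the two pairs. The triangle inequality in $L^2(\lambda)$ proves the lemma. ∎

### D.2 Proof of Lemma 2: Symmetrization

We treat $\delta_z$ first. Extend the noise sample to $z_1,\dots,z_{2N}$. Let $\mu_i$ and $\alpha_i(w)$ be the images of $P$ and $wP$ under $\Phi(\cdot,z_i)$. Put $\mu=\sum_{i\le2N}\mu_i$ and $r_i=d\mu_i/d\mu$, so that $\sum_ir_i=1$. Splitting the maximum over the two halves of the sample and using (1) gives

$$\mathbb E\sum_{i\le2N}\int r_i^2\,d\mu\le\mathbb E\int\max_{i\le2N}r_i\,d\mu\le2N\pi_N^z . \tag{11}$$

By (4), $\|\alpha\|_\lambda^2$ is a supremum of linear functions of the pair $(\alpha,\lambda)$. Jensen's inequality therefore lets us replace $Q$ by the empirical distribution of $z_{N+1},\dots,z_{2N}$ in both arguments. Exchanging $z_i$ with $z_{N+i}$ preserves $\mu$ and the joint law. Hence, for any set of functions $w$ and independent uniform signs $\epsilon_i$,

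$$\mathbb E\sup_w\big\|(wP)\star Q_N-(wP)\star Q\big\|^2_{P\star Q_N+P\star Q}\le\frac1N\,\mathbb E\sup_w\Big\|\sum_{i\le N}\epsilon_i\big(\alpha_i(w)-\alpha_{N+i}(w)\big)\Big\|_\mu^2 . \tag{12}$$

For a single $w$ with $|w|\le1$ we have $|d\alpha_i(w)/d\mu|\le r_i$. Averaging over the signs and using (11) bounds the right side of (12) by $\frac2N\mathbb E\sum_i\int r_i^2d\mu\le4\pi_N^z$. Taking $w=1$ and $w=x^{(k)}$ gives $\mathbb E\delta_z^2\le8\pi_N^z$.

For $\delta_x$, use the same argument with $\mu_i$ the law of $\Phi(x_i,z)$ for $z\sim Q$, and $\alpha_i(w)=w(x_i)\mu_i$. ∎

### D.3 Proof of Lemma 3: A self-normalized matrix bound

We use the notation of Section D.2 with $P=P_0$, and condition on $z_1,\dots,z_{2N}$. Define the weight

$$v(x)=1+\sum_{i\le2N}r_i(\Phi(x,z_i)).$$

Equip $\mathcal W$, modulo $P_0$-null functions, with the Hilbert norm $\|w\|_v^2=\int w^2v\,dP_0$. Define $T_i:\mathcal W\to L^2(\mu)$ by

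$$(T_iw)(y)=\frac{d\alpha_i(w)}{d\mu}(y)=r_i(y)\,\mathbb E_{x\sim P_0}\big[w(x)\mid\Phi(x,z_i)=y\big].$$

We bound the two matrix variances. By the conditional Jensen inequality,

$$\sum_i\|T_iw\|_{L^2(\mu)}^2\le\sum_i\int w(x)^2\,r_i(\Phi(x,z_i))\,dP_0\le\|w\|_v^2 .$$

Thus $\sum_iT_i^*T_i\preceq I$. For $h\in L^2(\mu)$, Cauchy–Schwarz and $v\ge1$ give

$$\langle T_iw,h\rangle_{L^2(\mu)}=\int w(x)\,h(\Phi(x,z_i))\,dP_0\le\|w\|_v\,\|h\|_{L^2(\mu_i)} .$$

Hence $\sum_i\|T_i^*h\|_v^2\le\|h\|^2_{L^2(\mu)}$, that is, $\sum_iT_iT_i^*\preceq I$.

Let $G_i=T_i-T_{N+i}$ and $X=\sum_{i\le N}\epsilon_iG_i$. These operators have finite rank, so we may view them as matrices. Both $\sum G_i^*G_i$ and $\sum G_iG_i^*$ have norm at most $2$, and they have the same trace, which is at most $2D$.

The noncommutative Khintchine inequality of Lust-Piquard, with the constant of [Buc05], states that for integers $k\ge1$,

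$$\mathbb E_\epsilon\operatorname{tr}(X^*X)^k\le(2k-1)!!\,\max\Big\{\operatorname{tr}\Big(\sum G_i^*G_i\Big)^k,\ \operatorname{tr}\Big(\sum G_iG_i^*\Big)^k\Big\}.$$

The right side is at most $k^k2^kD$. With $k=\lceil\log2D\rceil$, we obtain $\mathbb E_\epsilon\|X\|^2\le2kD^{1/k}\le2ek$.

Finally, $\|w\|_\infty\le1$ implies $\|w\|_v^2\le1+\sum_i\int r_i^2d\mu$. Combining this with (11), (12), and $\pi=\pi_N^z(P_0,Q)\ge1/N$ gives

$$\mathbb E\sup_{w\in\mathcal W,\ \|w\|_\infty\le1}H(w)^2\le\frac{2ek}N(1+2N\pi)\le6ek\pi .\qquad∎$$
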